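# A Nonlinear Gottschalk–Hedlund Theorem in Reflexive Banach Spaces and a Viscosity Scheme for Almost Periodic General Systems of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

We study countable systems of equations driven by a minimal action of a countable group on a compact metric space. Each equation is nonexpansive with respect to a weighted average over the unknowns, and the weights satisfy an irreducibility condition. We prove that, on a closed convex subset of any reflexive Banach space, one bounded solution forces the existence of a solution depending continuously on the driving point. No norm compactness, weak continuity, or normal structure is assumed. The theorem contains both the recent fixed-point theorem for reflexive spaces and the classical theorem of Gottschalk and Hedlund. We deduce that an almost periodically forced $m$-accretive evolution equation in a reflexive space, whose domain has convex closure, has an almost periodic solution whenever it has a solution bounded on a half-line. In Hilbert space, we consider almost periodic general systems of variational inequalities with inverse-strongly monotone operators, irreducible weights, and a bounded solution. Under standard step-size conditions, a viscosity scheme converges to an almost periodic solution uniformly in all the unknowns.

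## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Extending a problem of Verma [1], Ceng et al. [2] introduced the general system of variational inequalities

$$
\langle \lambda Ay+x-y,\,z-x\rangle\ge0,\qquad \langle \mu Bx+y-x,\,z-y\rangle\ge0,\qquad \forall z\in C, \tag{1.1}
$$

for a pair $(x,y)\in C\times C$. Dong et al. [3] combined (1.1) with an equilibrium problem and a countable family of nonexpansive mappings, which enters their viscosity scheme through summable weights. Their system has two unknowns, and its solvability is a hypothesis.

Suppose that the countable family and its weights enter the system itself. Given a probability $(p_j)$ on $\mathbb Z^N$, we then seek a bounded family $(x_k)_{k\in\mathbb Z^N}$ in $C$ such that

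$$
\langle \lambda_kA_ky_k+x_k-y_k,\,z-x_k\rangle\ge0\quad\forall z\in C,\qquad y_k=\sum_jp_jx_{k+j}. \tag{1.2}
$$

For $N=1$, $p_1=1$, and coefficients of period two, the solutions of period two are exactly those of (1.1). Periodic coefficients always lead to a fixed-point problem in a finite power of $H$. For almost periodic coefficients, such as $\lambda_k=\alpha(1+\frac12\cos k)$, there is no such reduction. Does a bounded solution still force a solution that recurs as the coefficients do?

This question belongs to a general one. A group $G$ acts minimally on a compact space $\Omega$, the set $C$ lies in a Banach space $X$, and one seeks a *continuous* $u:\Omega\to C$ with

$$
u(\omega)=T\big(\omega,(u(\omega h))_{h\in G}\big),\qquad \omega\in\Omega, \tag{1.3}
$$

where $T$ is nonexpansive in the sense of (2.1) below. Three lines of earlier work concern special cases.

When $\Omega$ is a point, (1.3) is the fixed-point problem for a nonexpansive mapping. Browder [4] and Kirk [5] solved it under uniform convexity and normal structure, respectively. In 2026, OpenAI [6] solved it for bounded closed convex sets in all reflexive spaces. According to [7], a note of R. Tanaka presents an extension to spaces with the Radon–Nikodým property. These theorems do not apply in $C(\Omega,X)$, which contains $c_0$ when $\Omega$ is infinite. Applied in an $L^2$ space, they give only solutions defined almost everywhere.

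When $X=\mathbb R$ and the mappings are translations, the answer is the theorem of Gottschalk and Hedlund [8]. Coronel et al. [9] extended it to cocycles of affine isometries of a Hilbert space over minimal semigroup actions, and noted that their argument applies in uniformly convex spaces. Renault [10] gave a version for groupoids.

For dissipative evolution equations, the passage from bounded to almost periodic solutions is a central theme of Amerio and Prouse [11]. The general results of Zhikov [12] and Ishii [13] need a relatively compact trajectory, or weak continuity of the process. Haraux [14] describes how difficult such compactness is to verify.

In this paper, we solve (1.3) in every reflexive space, assuming a bounded solution at one point and irreducible weights (Theorem 3.1). Cocycles, accretive equations, and lattice systems follow in Corollaries 3.3–3.5. Theorem 3.6 gives a uniformly convergent scheme for (1.2) under the hypotheses stated there.

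The proof replaces the minimal invariant set of [5] by a field of convex sets that is minimal modulo meager subsets of $\Omega$. For this field we prove a substitute for the lemma of Goebel [15] and Karlovitz [16], which yields one measurably chosen diametral approximate solution. The weighted telescoping in Step 5 and the compact sets of weak limits in Step 6 are devices that appear, for a single mapping, in [6]. Nothing new is claimed when $\Omega$ is a point.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$. A countable group $G$, with identity $e$, acts on the right by homeomorphisms of a compact metric space $\Omega$. The action is *minimal*, that is, every orbit is dense. We write $\ell_\infty(G,C)$ for the bounded families $x=(x_g)$ in $C$, and put $(\sigma_gx)_h=x_{gh}$.

A *rule* is a mapping $T:\Omega\times\ell_\infty(G,C)\to C$ that is continuous in the first variable and satisfies

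$$
\|T(\omega,x)-T(\omega,y)\|\le\sum_{h\in G}p_T(\omega,h)\|x_h-y_h\|,\qquad \sum_{h\in G}p_T(\omega,h)=1. \tag{2.1}
$$

Each $p_T(\cdot,h)$ is assumed continuous, and either strictly positive or identically zero. The elements $h$ of the first kind form the *support* of $T$. By Dini's theorem, the series of weights converges uniformly. Hence $T$ is jointly continuous on $\Omega\times B^G$, with the product topology, for each bounded $B\subset C$.

For a nonempty countable family $\mathcal T$ of rules, the *system at $\omega$* is

$$
x_g=T(\omega g,\sigma_gx),\qquad g\in G,\ T\in\mathcal T. \tag{2.2}
$$

Fix summable numbers $c_{T,g}>0$ and define the residual

$$
R(\omega,x)=\sum_{T,g}c_{T,g}\min\{1,\|x_g-T(\omega g,\sigma_gx)\|\}. \tag{2.3}
$$

An *approximate solution at $\omega$* is a uniformly bounded sequence $a=(a^n)$ in $\ell_\infty(G,C)$ with $R(\omega,a^n)\to0$. In that case $(\sigma_ga^n)$ is an approximate solution at $\omega g$.

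Let $S$ be the monoid generated by the supports of the rules in $\mathcal T$. We use two conditions.

**(C1)** $G=S^{-1}S$.

**(C2)** Whenever $\omega\in\Omega$ and $(K_g)_{g\in G}$ are uniformly bounded nonempty closed convex subsets of $C$ with $T(\omega g,\sigma_gx)\in K_g$ for all $x\in\prod_hK_h$, $g\in G$, and $T\in\mathcal T$, the product $\prod_hK_h$ contains an approximate solution at $\omega$.

*Remark 2.1.* Condition (C2) is automatic for a single rule. Indeed, $x\mapsto(T(\omega g,\sigma_gx))_g$ is nonexpansive on $\prod_hK_h$ for the supremum norm, so it has approximate fixed points by the contraction principle.

The irreducibility condition (C1) holds if $G$ is abelian and the supports generate it as a group. It also holds, for any $G$, if $S=G$. Under (C1), for $s,s'\in S$ we can write $ss'^{-1}=a^{-1}b$ with $a,b\in S$, so that $as=bs'$. By induction, finitely many sets $Ss$ always intersect. Consequently, every finite subset of $G$ lies in some set $gS$.

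**Lemma 2.2** (see [17]). *Reflexive spaces have the Radon–Nikodým property, and this property passes to closed subspaces. If $X$ has it, then every nonempty bounded closed convex $D\subset X$ has slices $\{v\in D:\ell(v)>\sup\ell(D)-\gamma\}$, with $\ell\in X^*$ and $\gamma>0$, of arbitrarily small diameter.*

A statement holds *generically* if it holds outside a meager subset of $\Omega$. Since $G$ is countable, exceptional sets can and will be taken $G$-invariant. *Measurable* refers to the $\sigma$-algebra of sets with the Baire property. Measurable objects need only be defined generically.

**Lemma 2.3** (see [18, 19]). *Let $X$ be separable.*

(1) *A measurable mapping $\Omega\to X$ has a continuous restriction to some comeager set.*

(2) *Let $K(\omega)\subset X$ be nonempty closed sets. The functions $\operatorname{dist}(y,K(\cdot))$, $y\in X$, are all measurable if and only if $K(\omega)=\overline{\{k_j(\omega):j\ge1\}}$ for some measurable mappings $k_j$.*

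For a bounded function $r$ on $\Omega$, put $Q_Tr(\omega)=\sum_hp_T(\omega,h)r(\omega h)$.

**Lemma 2.4.** *Assume* (C1), *and let $r$ be bounded.*

(1) *If $r$ is upper semicontinuous and $r\le Q_Tr$ for all $T\in\mathcal T$, then $r$ is constant.*

(2) *If $r$ is measurable and these inequalities hold generically, then $r$ is generically constant.*

*Proof.* (1) The set $M$ where $r$ is maximal is nonempty and closed, and $MS\subset M$. By Remark 2.1, the sets $Ms$, $s\in S$, have the finite intersection property. Also $Ma^{-1}b\supset Mb$ for $a,b\in S$. Therefore $\bigcap_{g\in G}Mg=\bigcap_{s\in S}Ms$ is a nonempty closed invariant set. Minimality gives $M=\Omega$.

(2) Choose an invariant comeager set $\Omega_0$ on which $r$ is continuous and the inequalities hold. Put $r^*(\omega)=\inf_{U\ni\omega}\sup r(U\cap\Omega_0)$, where $U$ runs over open sets. This function is upper semicontinuous and equals $r$ on $\Omega_0$. Continuity and uniform summability of the weights give $r^*\le Q_Tr^*$ everywhere, so (1) applies. □

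In the next two lemmas, we assume that $X$ is separable and that the bounded closed convex subsets of $C$ are weakly compact.

A *field* is a uniformly bounded family of nonempty closed convex sets $K(\omega)\subset C$ that is measurable in the sense of Lemma 2.3(2). Write $\mathbf K(\omega)=\prod_hK(\omega h)$. The field is *invariant* if, generically, $T(\omega,\mathbf K(\omega))\subset K(\omega)$ for all $T\in\mathcal T$. Inclusion and equality of fields are understood generically.

**Lemma 2.5.** *Every invariant field contains a minimal invariant field.*

*Proof.* Fix a dense sequence $(z_l)$ in $X$ and a countable base $(U_j)$ of nonempty open sets of $\Omega$. Let $I(K)$ be the set of triples $(j,l,q)$, with $q\in\mathbb Q$, such that $\operatorname{dist}(z_l,K(\omega))>q$ generically on $U_j$.

If $L\subset K$, then $I(L)\supset I(K)$. This inclusion is strict when $L\ne K$. Indeed, some set
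$$\{\omega:\operatorname{dist}(z_l,K(\omega))<q<\operatorname{dist}(z_l,L(\omega))\}$$
is then nonmeager, hence comeager in some $U_j$.

Enumerate all triples and start from the given field $K^0$. Let $K^n$ be an invariant subfield of $K^{n-1}$ with the $n$th triple in $I(K^n)$, if there is one. Otherwise let $K^n=K^{n-1}$. By weak compactness, $K=\bigcap_nK^n$ has nonempty values and
$$\operatorname{dist}(y,K(\omega))=\sup_n\operatorname{dist}(y,K^n(\omega)).$$
Thus $K$ is an invariant field. By construction, every invariant subfield $L$ of $K$ has $I(L)\subset I(K)$, and so $L=K$. □

Let $\mathcal A_K(\omega)$ be the set of approximate solutions at $\omega$ that lie in $\mathbf K(\omega)$. When it is nonempty, define

$$
\psi_K(\omega,y)=\sup_{a\in\mathcal A_K(\omega)}\ \limsup_{n\to\infty}\|a^n_e-y\|. \tag{2.4}
$$

With $k_j$ as in Lemma 2.3(2), let $\xi^1(\omega),\xi^2(\omega),\dots$ enumerate the families $(k_{j(h)}(\omega h))_h$ in which $j(h)=1$ for all but finitely many $h$. They are measurable in $\omega$, and dense in $\mathbf K(\omega)$ for the product topology.

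**Lemma 2.6.** *Let $K$ be a field with $\mathcal A_K(\omega)\ne\emptyset$ generically.*

(1) *The function $\psi_K$ is measurable in $\omega$, and convex and $1$-Lipschitz in $y$. The supremum in* (2.4) *is attained by a sequence for which the limit exists.*

(2) *Generically, for all $T\in\mathcal T$ and $x\in\ell_\infty(G,C)$,*
$$
\psi_K(\omega,T(\omega,x))\le\sum_hp_T(\omega,h)\,\psi_K(\omega h,x_h). \tag{2.5}
$$

(3) *Let $L$ be an invariant field, or let $L(\omega)\equiv C$. If $c\in\mathbb R$ and $\inf_{L(\omega)}\psi_K(\omega,\cdot)<c$ generically, then $\{y\in L(\omega):\psi_K(\omega,y)\le c\}$ is an invariant field.*

*Proof.* Convexity and the Lipschitz bound follow from (2.4). Since $R(\omega,\cdot)$ is continuous on $\mathbf K(\omega)$,
$$
\psi_K(\omega,y)=\inf_n\sup\{\|\xi^m(\omega)_e-y\|:\ R(\omega,\xi^m(\omega))<1/n\}.
$$
This proves the rest of (1).

For $a\in\mathcal A_K(\omega)$ we have
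$$\|a^n_e-T(\omega,x)\|\le o(1)+\sum_hp_T(\omega,h)\|a^n_h-x_h\|,$$
and $(\sigma_ha^n)\in\mathcal A_K(\omega h)$. This proves (2).

The sets in (3) are closed, convex, and uniformly bounded, and (2.5) gives their invariance. Let $(l_j)$ be a dense sequence of measurable selections of $L$. By convexity, each of these sets is the closure of the points $l_j(\omega)$ with $\psi_K(\omega,l_j(\omega))<c$. Hence the distance functions are measurable. □

**Lemma 2.7** (see [20]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+o(\gamma_n)$, where $\gamma_n\in(0,1)$ and $\sum_n\gamma_n=\infty$. Then $s_n\to0$.*

## 3. Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let a countable group $G$ act minimally on a compact metric space $\Omega$. Let $\mathcal T$ be a single rule satisfying* (C1), *or more generally a countable family of rules satisfying* (C1) *and* (C2). *Assume one of the following:*

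(i) *$X$ is reflexive, and at some point of $\Omega$ the system* (2.2) *has a bounded solution, or merely an approximate solution;*

(ii) *$X$ has the Radon–Nikodým property and $C$ is weakly compact.*

*Then there is a norm-continuous mapping $u:\Omega\to C$ such that*

$$
u(\omega)=T\big(\omega,(u(\omega h))_{h\in G}\big),\qquad\forall\omega\in\Omega,\ T\in\mathcal T. \tag{3.1}
$$

*In particular, at every $\omega$ the system* (2.2) *has the solution $x_g=u(\omega g)$, whose range is relatively compact.*

*Proof.* We proceed in seven steps.

*Step 1. We may assume that $X$ is separable and that an invariant field exists.*

A rule maps $\Omega\times\ell_\infty(G,D)$ into a separable set whenever $D\subset C$ is separable. This follows from (2.1), by approximating with families that are constant outside a finite set.

Start with the values of the given approximate solution in case (i), or with any point of $C$ in case (ii). Repeatedly adjoin all values of the rules and take closed convex hulls. The closure of the union is a separable convex set, and by the same approximation it is stable under the rules. Replace $C$ by this set and $X$ by its closed span. All hypotheses are preserved, and Lemmas 2.5 and 2.6 apply.

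In case (ii), the constant field $C$ is invariant. In case (i), let $B\subset C$ be a bounded closed convex set containing the values of the approximate solution. The set
$$\{\omega:\ \inf\{R(\omega,x):x\in B^G\}=0\}$$
is a nonempty invariant $G_\delta$, hence comeager. Regard $B$ as a constant field. By Lemma 2.6(3), the sets $\{y\in C:\psi_B(\omega,y)\le\operatorname{diam}B+1\}$ form an invariant field.

From now on, $K$ is a minimal invariant field. By (C2), $\mathcal A_K(\omega)\neq\emptyset$ generically.

*Step 2. There is $d\ge0$ such that, generically, $\psi_K(\omega,y)=d$ for all $y\in K(\omega)$.*

The function $r(\omega)=\min_{K(\omega)}\psi_K(\omega,\cdot)$ is bounded and measurable. Inserting minimizers in (2.5) gives $r\le Q_Tr$. By Lemma 2.4, $r$ is generically equal to a constant $d$.

By Lemma 2.6(3) and minimality, $\psi_K\le d+1/n$ on $K$ for every $n$. This proves the assertion. In particular, generically,

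$$
\limsup_{n\to\infty}\|a^n_g-y\|\le d,\qquad a\in\mathcal A_K(\omega),\ g\in G,\ y\in K(\omega g). \tag{3.2}
$$

Call $a\in\mathcal A_K(\omega)$ *diametral at $g$* if $\|a^n_g-y\|\to d$ for every $y\in K(\omega g)$.

*Step 3. There are measurable mappings $a^n(\omega)$ and $w(\omega)$ such that, generically, $(a^n(\omega))\in\mathcal A_K(\omega)$ is diametral at every $g$, and a subsequence of $(a^n(\omega)_e)$ converges weakly to $w(\omega)$.*

Fix a generic $\omega$ and $g\in G$. Given $y_1,\dots,y_J\in K(\omega g)$ with barycenter $\bar y$, Step 2 and Lemma 2.6(1) provide $a\in\mathcal A_K(\omega)$ with $\|a^n_g-\bar y\|\to d$. Convexity of the norm and (3.2) force $\|a^n_g-y_j\|\to d$ for each $j$. Diagonalizing over a dense sequence in $K(\omega g)$, we obtain an approximate solution $a$ that is diametral at $g$.

Let $h$ lie in the support of $T$, put $p=p_T(\omega g,h)>0$, and let $y\in K(\omega gh)$. Choose $x\in\mathbf K(\omega g)$ with $x_h=y$. From (2.1) and (3.2),
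$$
d=\lim_n\|a^n_g-T(\omega g,x)\|\le p\liminf_n\|a^n_{gh}-y\|+(1-p)d.
$$
Thus $a$ is diametral at $gh$, and therefore at every element of $gS$. By Remark 2.1, for each finite subset of $G$ some approximate solution is diametral on that subset.

We can now define $a^n(\omega)=\xi^m(\omega)$, where $m$ is the least index such that
$$
R(\omega,\xi^m(\omega))<1/n,\qquad \|\xi^m(\omega)_g-k_j(\omega g)\|>d-1/n
$$
for all $j\le n$ and the first $n$ elements $g$ in an enumeration of $G$. These conditions are open and can be met in $\mathbf K(\omega)$, so $m$ exists. The mappings $a^n$ are measurable, and by (3.2) they form an approximate solution that is diametral everywhere.

Let $(\ell_l)$ be a norming sequence in the unit ball of $X^*$. Among the weak cluster points of $z_n=a^n(\omega)_e$, let $w(\omega)$ be the one for which $(\ell_l(w))_l$ is lexicographically largest. Then
$$
\ell_l(w)=\inf_i\sup\{\ell_l(z_n):\ n\ge i,\ |\ell_{l'}(z_n-w)|<1/i\text{ for all }l'<l\}.
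$$
By induction, each $\ell_l(w)$ is measurable, and hence so is $w$. The weak topology of $K(\omega)$ is metrizable, which gives the required subsequence.

*Step 4. The selection $w$ generates $K$.*

Let $\mathcal W$ be the smallest set of selections of $K$ that contains $w$ and is closed under midpoints and under the operations
$$(v_h)_h\longmapsto\big[\omega\mapsto T(\omega,(v_h(\omega h))_h)\big],$$
where $T\in\mathcal T$ and $v_h=w$ for all but finitely many $h$. The set $\mathcal W$ is countable and consists of measurable mappings. The closures of $\{v(\omega):v\in\mathcal W\}$ form a subfield of $K$, which is invariant by (2.1). By minimality, it equals $K$.

Fix $\omega$ such that all the generic statements above hold along its orbit. Write
$$K_g=K(\omega g),\quad w_g=w(\omega g),\quad \mathcal A=\mathcal A_K(\omega),\quad T_gx=T(\omega g,\sigma_gx).$$
The weight of the coordinate $h$ in $T_g$ is $p^T_{g,h}=p_T(\omega g,g^{-1}h)$. We have obtained two properties.

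**(a)** If $L_g\subset K_g$ are closed convex sets with $w_g\in L_g$ and $T_g(\prod_hL_h)\subset L_g$ for all $g$ and $T$, then $L_g=K_g$ for all $g$.

**(b)** For each $g$, some $a\in\mathcal A$ is diametral at $e$ and satisfies $a^n_g\rightharpoonup w_g$.

For (a), induction shows that $v(\omega g)\in L_g$ for all $v\in\mathcal W$. For (b), take a subsequence of $\sigma_{g^{-1}}a^n(\omega g)$.

*Step 5. Construction of a bounded convex set of difference quotients.*

Fix $b=(b^m)\in\mathcal A$ and a free ultrafilter on $\mathbb N$. All limits in $m$ are taken along this ultrafilter.

A *probe at $g$ with weight $t\in(0,1]$* is a sequence $\Phi$ of $t$-Lipschitz mappings $\Phi_m:K_g\to K_e$ such that

$$
\limsup_n\lim_m\|\Phi_m(a^n_g)-a^n_e\|\le(1-t)d,\qquad\forall a\in\mathcal A. \tag{3.3}
$$

The weight is part of the data. The identity is a probe at $e$ with weight $1$.

Call a sequence $(z^m)$ in $K_h$ *admissible* if $\limsup_n\lim_m\|z^m-a^n_h\|\le d$ for all $a\in\mathcal A$. By (3.2), constant sequences are admissible, and so is $(b^m_h)$. Convex combinations of admissible sequences are admissible.

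A probe $\Phi$ at $g$ with weight $t$ gives new probes in two ways.

**(P1)** If $(z^m)$ is admissible in $K_g$ and $0<\lambda\le1$, then $y\mapsto\Phi_m(\lambda y+(1-\lambda)z^m)$ is a probe at $g$ with weight $t\lambda$.

**(P2)** Let $z^m\in\prod_hK_h$ have admissible coordinates, and let $\lambda=p^T_{g,h}>0$. Denote by $z^m[y]$ the result of replacing the coordinate $h$ by $y$. Then $y\mapsto\Phi_m(T_gz^m[y])$ is a probe at $h$ with weight $t\lambda$.

The Lipschitz bounds are clear. To check (3.3), substitute $y=a^n_g$ in (P1), or $y=a^n_h$ in (P2). The distance from the argument of $\Phi_m$ to $a^n_g$ then has iterated upper limit at most $(1-\lambda)d$. The left side of (3.3) is therefore at most $(1-t)d+t(1-\lambda)d=(1-t\lambda)d$.

For a probe at $g$ and $y\in K_g$, define

$$
M(\Phi,y)=\frac1t\ \text{w-}\lim_m\big(\Phi_m(y)-\Phi_m(b^m_g)\big). \tag{3.4}
$$

This is $1$-Lipschitz in $y$, and $\|M(\Phi,y)\|\le d$. Let $D$ be the closed convex hull of the vectors $M(\Phi,w_g)$, over all $g$ and all probes at $g$. We claim that

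$$
M(\Phi,y)\in D\quad\text{for every probe }\Phi\text{ at }g\text{ and every }y\in K_g. \tag{3.5}
$$

Let $L_g$ be the set of $y\in K_g$ for which this holds for all probes at $g$. It is closed and contains $w_g$.

Consider a finite convex combination $\sum_i\lambda_iy_i$ in $K_g$. For $\lambda_i>0$, the mappings
$$
\Phi^i_m(y)=\Phi_m\Big(\sum_{j<i}\lambda_jy_j+\lambda_iy+\sum_{j>i}\lambda_jb^m_g\Big)
$$
form a probe with weight $t\lambda_i$, by (P1). Telescoping gives

$$
M\Big(\Phi,\sum_i\lambda_iy_i\Big)=\sum_{\lambda_i>0}\lambda_iM(\Phi^i,y_i). \tag{3.6}
$$

Hence $L_g$ is convex.

Next let $x\in\prod_hL_h$ and $T\in\mathcal T$, and enumerate as $h_1,h_2,\dots$ the elements with $p^T_{g,h}>0$. Let $z^{m,i}$ agree with $x$ at $h_1,\dots,h_i$ and with $b^m$ elsewhere. Let $\Psi^i$ be the probe at $h_i$ that (P2) associates with $z^{m,i}$. Then
$$
\text{w-}\lim_m\big(\Phi_m(T_gz^{m,i})-\Phi_m(T_gz^{m,i-1})\big)=t\,p^T_{g,h_i}M(\Psi^i,x_{h_i}).
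$$
We have $\|T_gz^{m,0}-b^m_g\|\to0$. Moreover, $\|T_gz^{m,i}-T_gx\|$ is at most a fixed constant times $\sum_{j>i}p^T_{g,h_j}$. Summing over $i$ gives
$$
M(\Phi,T_gx)=\sum_ip^T_{g,h_i}M(\Psi^i,x_{h_i})\in D.
$$
Thus $T_gx\in L_g$, and property (a) proves (3.5).

*Step 6. $d=0$.*

Suppose that $d>0$. By Lemma 2.2, there is a slice
$$D_0=\{v\in D:\ell(v)>s-\gamma\},\qquad s=\sup\ell(D),$$
of diameter less than $d/4$. By the definition of $D$, there is a probe $\Phi$ at some $g$, with weight $t$, such that $v=M(\Phi,w_g)$ satisfies $\ell(v)>s-\gamma/8$. By (3.4), $tv=v^+-v^-$ with $v^\pm\in K_e$.

Take $a$ as in property (b). For $z\in K_e$ and $0\le\tau\le1$,

$$
\|a^n_e-z-\tau tv\|\ge(1+\tau)\Big\|a^n_e-\frac{z+\tau v^+}{1+\tau}\Big\|-\tau\|a^n_e-v^-\|\longrightarrow d. \tag{3.7}
$$

Put $\varepsilon_i=2^{-i-3}td$, and let $\Lambda$ be the set of nonnegative sequences $\lambda=(\lambda_j)$ with sum at most $1$. We choose $n_1<n_2<\cdots$ inductively, writing $y_i=a^{n_i}_g$ and
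$$
V_i(\lambda)=\text{w-}\lim_m\Phi_m\Big(b^m_g+\sum_{j\le i}\lambda_j(y_j-b^m_g)\Big)\in K_e,\qquad i\ge0.
$$

Suppose that $n_1,\dots,n_{i-1}$ have been chosen. The mapping $V_{i-1}$ is Lipschitz in finitely many variables, so the set $\{V_{i-1}(\lambda)+\lambda_itv:\lambda\in\Lambda\}$ is norm compact. By (3.7), every sufficiently large $n_i$ satisfies

$$
\|a^{n_i}_e-V_{i-1}(\lambda)-\lambda_itv\|\ge d-\varepsilon_i,\qquad\forall\lambda\in\Lambda. \tag{3.8}
$$

On the other hand, $\lim_m\|b^m_g-y_i\|\le d$ by (3.2). Weak lower semicontinuity of the norm gives
$$
\|V_i(\lambda)-a^{n_i}_e\|\le\lim_m\|\Phi_m(y_i)-a^{n_i}_e\|+t\sum_{j<i}\lambda_j\|y_j-y_i\|+t\Big(1-\sum_{j\le i}\lambda_j\Big)d.
$$
By (3.2) and (3.3), for large $n_i$ the right side is at most $(1-t\lambda_i)d+\varepsilon_i$ for all $\lambda\in\Lambda$. Fix $n_i$ satisfying this bound and (3.8). Then

$$
\|V_i(\lambda)-V_{i-1}(\lambda)-\lambda_itv\|\ge t\lambda_id-2\varepsilon_i,\qquad\forall\lambda\in\Lambda. \tag{3.9}
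$$

Since $y_i\rightharpoonup w_g$, Mazur's theorem gives a finite convex combination $\bar y=\sum_i\lambda_iy_i$ so close to $w_g$ that $\ell(M(\Phi,\bar y))>s-\gamma/8$. In the following sums, only the indices with $\lambda_i>0$ occur. The vectors in (3.6) are
$$v_i=M(\Phi^i,y_i)=\frac{V_i(\lambda)-V_{i-1}(\lambda)}{t\lambda_i},$$
and they belong to $D$ by (3.5). From (3.9),
$$
\sum_i\lambda_i\|v_i-v\|\ge d-\frac2t\sum_i\varepsilon_i\ge\frac{3d}4.
$$

However, (3.6) gives $\sum_i\lambda_i(s-\ell(v_i))<\gamma/8$. So the indices with $v_i\notin D_0$ have total weight less than $1/8$. As $v\in D_0$ and $\operatorname{diam}D\le2d$,
$$
\sum_i\lambda_i\|v_i-v\|\le\frac d4+\frac{2d}8=\frac d2.
$$
This contradiction shows that $d=0$.

*Step 7. Conclusion.*

By (3.2) with $d=0$, the set $K(\omega)$ is generically a singleton $\{u(\omega)\}$. The mapping $u$ is bounded and measurable. Choose an invariant comeager set $\Omega_0$ on which it is continuous and satisfies (3.1). For every $\omega\in\Omega$, put
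$$
\chi(\omega,y)=\inf_{U\ni\omega}\ \sup_{\omega'\in U\cap\Omega_0}\|u(\omega')-y\|,\qquad r(\omega)=\inf_{y\in C}\chi(\omega,y).
$$
The function $r$ is bounded and upper semicontinuous, and it vanishes on $\Omega_0$.

For fixed $x\in\ell_\infty(G,C)$ and $\omega'\in\Omega_0$,
$$
\|u(\omega')-T(\omega,x)\|\le\sum_hp_T(\omega',h)\|u(\omega'h)-x_h\|+\|T(\omega',x)-T(\omega,x)\|.
$$
Letting $\omega'\to\omega$ gives $r(\omega)\le\sum_hp_T(\omega,h)\chi(\omega h,x_h)$. Approximate minimizers $x_h$ of $\chi(\omega h,\cdot)$ form a bounded family, so $r\le Q_Tr$ everywhere. By Lemma 2.4(1), $r\equiv0$.

Hence $u|_{\Omega_0}$ has a norm limit at every point of $\Omega$, and it extends to a continuous mapping $\Omega\to C$. Both sides of (3.1) are then continuous in $\omega$, so (3.1) holds everywhere. □

*Remark 3.2.* The following examples show the role of the hypotheses.

(1) The Radon–Nikodým property cannot be omitted from (ii), by Alspach's fixed-point-free mapping on a weakly compact convex subset of $L^1$ [21].

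(2) It cannot replace reflexivity in (i). The bilateral shift on the probability vectors of $\ell_1(\mathbb Z)$ has bounded complete orbits and no fixed point.

(3) A dense orbit cannot replace minimality; compare [9, Example 2]. Let $\mathbb Z$ act by translation on $\Omega=\mathbb Z\cup\{\infty\}$, let $C=\mathbb R$, and let $T(\omega,x)=x_1+\mathbf 1_{\{0\}}(\omega)$. Bounded solutions exist, but any $u$ satisfying (3.1) has different limits as $\omega\to+\infty$ and $\omega\to-\infty$.

(4) Condition (C1) cannot be omitted. Over an irrational rotation, let $T(\omega,x)$ be the projection of $x_0+\cos\omega$ onto $C=[-1,1]$. Then (3.1) forces $u(\omega)=\operatorname{sign}\cos\omega$ wherever $\cos\omega\ne0$.

**Corollary 3.3.** *Let $\mathbb J=\mathbb R$ or $\mathbb Z$ act continuously and minimally on a compact metric space $\Omega$, and let $C$ be a nonempty closed convex subset of a Banach space $X$. For $t\in\mathbb J$, $t\ge0$, let $\varphi(t,\omega):C\to C$ be nonexpansive, with $\varphi(t,\omega)y$ continuous in $(t,\omega)$ and*
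$$\varphi(0,\omega)=I,\qquad \varphi(t+s,\omega)=\varphi(t,\omega\cdot s)\,\varphi(s,\omega).$$
*Assume either that $X$ is reflexive and some trajectory $y(t)=\varphi(t,\omega_0)y_0$, $t\ge0$, is bounded, or that condition* (ii) *of Theorem 3.1 holds. Then there is a continuous $u:\Omega\to C$ with*

$$
\varphi(t,\omega)u(\omega)=u(\omega\cdot t),\qquad\forall\omega\in\Omega,\ t\ge0. \tag{3.10}
$$

*Proof.* The countable group $G=\mathbb J\cap\mathbb Q$ acts minimally. For positive $q\in G$, take the rule $T^q(\omega,x)=\varphi(q,\omega\cdot(-q))x_{-q}$. Condition (C1) is clear.

For (C2), choose $y_n\in K_{-n}$. Put $a^n_g=\varphi(g+n,\omega\cdot(-n))y_n$ for $g\ge-n$, and choose $a^n_g\in K_g$ arbitrarily otherwise. Each equation of (2.2) is satisfied exactly for large $n$.

In the reflexive case, let $B$ be the range of the bounded trajectory and put $x^t_g=y(\max\{t+g,0\})$. Then $R(\omega_0\cdot t,x^t)\to0$ as $t\to\infty$. Each open set $\{\omega:\inf_{B^G}R(\omega,\cdot)<1/n\}$ therefore contains a forward semiorbit, and so it is dense. Baire's theorem gives a point with an approximate solution.

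Theorem 3.1 now yields (3.10) for $t\in G$, and continuity extends it to all $t$. □

A bounded continuous function on $\mathbb R$ or $\mathbb Z^N$ is *almost periodic* if its translates are relatively compact in the supremum norm.

**Corollary 3.4.** *Let $A$ be an $m$-accretive operator in a reflexive Banach space $X$ such that $\overline{D(A)}$ is convex, and let $F:\mathbb R\to X$ be almost periodic. Then*

$$
y'(t)+Ay(t)\ni F(t) \tag{3.11}
$$

*has an almost periodic mild solution on $\mathbb R$ if and only if it has a bounded mild solution on $[0,\infty)$.*

*Proof.* Only sufficiency needs proof. Let $\Omega$ be the uniform closure of the translates of $F$. It is compact, and translation acts on it minimally by isometries.

For each forcing $\omega\in\Omega$ and each $y\in C=\overline{D(A)}$, there is a unique mild solution $\varphi(t,\omega)y\in C$ starting at $y$, and
$$
\|\varphi(t,\omega)y-\varphi(t,\tilde\omega)\tilde y\|\le\|y-\tilde y\|+\int_0^t\|\omega(s)-\tilde\omega(s)\|\,ds
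$$
(see [22, Chapter 4]). Thus Corollary 3.3 applies. The function $t\mapsto u(F\cdot t)$ solves (3.11), and it is almost periodic because $u$ is uniformly continuous. □

**Corollary 3.5.** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space, and let $(p_j)$ be a probability on $\mathbb Z^N$ whose support generates this group. Let $U_k:C\to C$, $k\in\mathbb Z^N$, be nonexpansive, with $k\mapsto U_ky$ almost periodic for each $y\in C$. If*

$$
x_k=U_k\Big(\sum_jp_jx_{k+j}\Big),\qquad k\in\mathbb Z^N, \tag{3.12}
$$

*has a bounded solution, or if $C$ is bounded, then* (3.12) *has an almost periodic solution.*

*Proof.* As in Step 1, we may assume that $C$ has a dense sequence $(z_l)$. Give the families $\omega=(\omega_k)$ of nonexpansive self-mappings of $C$ the complete metric
$$\sum_l2^{-l}\min\Big\{1,\sup_k\|\omega_kz_l-\tilde\omega_kz_l\|\Big\}.$$
Translations are isometries, and the orbit of $U=(U_k)$ is totally bounded. Its closure $\Omega$ is therefore compact and minimal. Apply Theorem 3.1 to the rule $T(\omega,x)=\omega_0(\sum_jp_jx_j)$, and take $x_k=u(U\cdot k)$. □

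We finally return to (1.2). We write $\mathcal M$ for the mean value of an almost periodic family. Such families are uniform limits of trigonometric polynomials, and a nonnegative one with mean zero vanishes identically.

**Theorem 3.6.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $(p_j)$ be as in Corollary 3.5. Let $A_k:C\to H$ be $\alpha$-inverse-strongly monotone and $0<\lambda_k\le\bar\lambda<2\alpha$, with $k\mapsto\lambda_kA_ky$ almost periodic for each $y\in C$. Assume that* (1.2) *has a bounded solution. Let $f:C\to C$ be a contraction with coefficient $\rho\in[0,1)$. From any $x^1\in\ell_\infty(\mathbb Z^N,C)$, define*

$$
y^n_k=\sum_jp_jx^n_{k+j},\qquad x^{n+1}_k=\alpha_nf(x^n_k)+(1-\alpha_n)P_C(y^n_k-\lambda_kA_ky^n_k), \tag{3.13}
$$

*where $\alpha_n\in(0,1)$ satisfy*

(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $|\alpha_n-\alpha_{n-1}|/\alpha_n^2\to0$.

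*Then $\sup_k\|x^n_k-u_k\|\to0$, where $u$ is an almost periodic solution of* (1.2). *Every almost periodic solution has the form $u+c$ with a constant $c\in H$ satisfying $\langle\mathcal M(f(u)-u),c\rangle\le0$.*

*Proof.* Put $U_k=P_C(I-\lambda_kA_k)$, $(Qx)_k=\sum_jp_jx_{k+j}$, and $(\mathbf Ux)_k=U_k((Qx)_k)$. Then (1.2) means $x=\mathbf Ux$. Inverse-strong monotonicity and the firm nonexpansiveness of $P_C$ give
$$
\|U_ky-U_k\tilde y\|^2\le\|y-\tilde y\|^2-\kappa\|(I-U_k)y-(I-U_k)\tilde y\|^2,\qquad \kappa=\tfrac12\min\{1,2\alpha/\bar\lambda-1\}.
$$

*Step 1. Choice of $u$.*

Corollary 3.5 provides an almost periodic solution $u$. For $v\in\ell_\infty(\mathbb Z^N,C)$, put $z=v-u$ and $z'=\mathbf Uv-u$. The last inequality and the variance identity give, pointwise in $k$,

$$
\|z'\|^2\le Q\|z\|^2-\kappa\delta,\qquad \delta_k=\sum_jp_j\|z_{k+j}-z'_k\|^2. \tag{3.14}
$$

If $v$ is an almost periodic solution, then $z'=z$. Taking means gives $\delta=0$, so $z$ is constant.

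Let $Z$ be the set of $c\in H$ for which $u+c$ is a solution. Equivalently, $(Qu)_k+c$ is a fixed point of the nonexpansive mapping $U_k+(Qu)_k-u_k$ for every $k$. Hence $Z$ is closed and convex. The mapping $c\mapsto P_Z\mathcal M(f(u+c)-u)$ is a contraction of $Z$. Adding its fixed point to $u$, and translating $Z$ accordingly, we may assume that

$$
\langle\mathcal Mh,c\rangle\le0\quad\forall c\in Z,\qquad h=f(u)-u. \tag{3.15}
$$

*Step 2. The solutions of $v^t=tf(v^t)+(1-t)\mathbf Uv^t$ converge uniformly to $u$ as $t\to0^+$.*

These solutions exist in $\ell_\infty(\mathbb Z^N,C)$ by the contraction principle. Use the notation of (3.14) with $v=v^t$. Then $\|z\|_\infty\le\|h\|_\infty/(1-\rho)$ and $\|z-z'\|_\infty=O(t)$. Moreover,
$$\|z\|^2\le t\rho\|z\|^2+t\langle h,z\rangle+\tfrac{1-t}2\big(\|z'\|^2+\|z\|^2\big).$$
With $\beta=(1-t)/(1+t-2t\rho)$, inequality (3.14) yields
$$
\|z\|^2\le\beta Q\|z\|^2+\frac{1-\beta}{1-\rho}\langle h,z\rangle-\beta\kappa\delta.
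$$

Take any sequence $t\to0$ and any indices $k_t$. Define probabilities on $\mathbb Z^N$ by $\mu_t(\phi)=(1-\beta)\sum_{l\ge0}\beta^l(Q^l\phi)_{k_t}$. Iterating the last inequality gives

$$
\|z_{k_t}\|^2+\frac{\beta\kappa}{1-\beta}\,\mu_t(\delta)\le\frac{\mu_t(\langle h,z\rangle)}{1-\rho}. \tag{3.16}
$$

In particular, $\mu_t(\delta)\to0$. Also $|\mu_t(\phi-Q\phi)|\le2(1-\beta)\|\phi\|_\infty$. Passing to a subsequence, we may assume that $\mu_t(z)\rightharpoonup c$.

We claim that, for almost periodic $\xi$ and $\eta$ with values in $\mathbb R$ and $H$, respectively,

$$
\mu_t(\xi+\langle\eta,z\rangle)\longrightarrow\mathcal M(\xi+\langle\eta,c\rangle). \tag{3.17}
$$

The support of $p$ generates $\mathbb Z^N$, so $Q$ fixes no nontrivial character. Thus each almost periodic family of mean zero is a uniform limit of families $\zeta-Q\zeta$ with $\zeta$ bounded. This settles the term $\xi$. The term $\eta$ follows in the same way from
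$$
\langle\zeta-Q\zeta,z\rangle=(I-Q)\langle\zeta,z\rangle+O(\sqrt\delta+t).
$$

Formula (3.17) has the following consequence: if $\xi+\langle\eta,z\rangle\ge-O(\sqrt\delta+t)$ pointwise, then $\xi+\langle\eta,c\rangle\ge0$ pointwise. To see this, multiply by the negative part $\phi$ of $\xi+\langle\eta,c\rangle$ and apply (3.17), which gives $\mathcal M(\phi^2)\le0$.

Apply this first to the closed half-spaces containing $C$. Since $u_k+z_k\in C$, we get $u_k+c\in C$ for every $k$.

Next put $\eta=\mathbf U(u+c)-u-c$. This family is almost periodic, because the $U_k$ are nonexpansive and pointwise almost periodic, and $Qu+c$ is almost periodic with relatively compact range. Nonexpansiveness gives $\|\eta+c-z'\|\le\|c-Qz\|$, and $\|Qz-z'\|\le\sqrt\delta$. Consequently,
$$
-\|\eta\|^2-2\langle\eta,c\rangle+2\langle\eta,z\rangle\ge-O(\sqrt\delta+t).
$$
It follows that $\eta=0$, that is, $c\in Z$.

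Now (3.15)–(3.17) give $z_{k_t}\to0$ along the subsequence. Since the sequence and the indices were arbitrary, $\|v^t-u\|_\infty\to0$.

*Step 3. Convergence of* (3.13).

We compare the explicit and implicit schemes, under step-size conditions that go back to Lions [23]. Subtracting the equations for $v^t$ and $v^s$ gives $\|v^t-v^s\|_\infty\le L|t-s|/t$ for a constant $L$. Hence
$$
\|x^{n+1}-v^{\alpha_n}\|_\infty\le\big(1-(1-\rho)\alpha_n\big)\|x^n-v^{\alpha_{n-1}}\|_\infty+L\,\frac{|\alpha_n-\alpha_{n-1}|}{\alpha_n}.
$$
By (i), (ii), and Lemma 2.7, the left side tends to zero. Together with Step 2, this gives $\|x^n-u\|_\infty\to0$. □

## References

[1] R. U. Verma, "On a new system of nonlinear variational inequalities and associated iterative algorithms," *Mathematical Sciences Research Hot-Line*, vol. 3, no. 8, pp. 65–68, 1999.

[2] L.-C. Ceng, C.-Y. Wang, and J.-C. Yao, "Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities," *Mathematical Methods of Operations Research*, vol. 67, no. 3, pp. 375–390, 2008.

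[3] Q.-L. Dong, Y.-N. Guo, and F. Su, "Hybrid iterative scheme by a relaxed extragradient method for equilibrium problems, a general system of variational inequalities and fixed-point problems of a countable family of nonexpansive mappings," *Journal of Applied Mathematics*, vol. 2012, Article ID 572326, 2012.

[4] F. E. Browder, "Nonexpansive nonlinear operators in a Banach space," *Proceedings of the National Academy of Sciences of the USA*, vol. 54, pp. 1041–1044, 1965.

[5] W. A. Kirk, "A fixed point theorem for mappings which do not increase distances," *American Mathematical Monthly*, vol. 72, pp. 1004–1006, 1965.

[6] OpenAI, "Fixed points of nonexpansive maps in reflexive Banach spaces," preprint, github.com/openai/math, 2026.

[7] "Every Banach space isomorphic to $c_0$ has the weak fixed point property," preprint, arXiv:2612.09234, 2026.

[8] W. H. Gottschalk and G. A. Hedlund, *Topological Dynamics*, American Mathematical Society, 1955.

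[9] D. Coronel, A. Navas, and M. Ponce, "On bounded cocycles of isometries over a minimal dynamics," arXiv:1101.3523, 2011.

[10] J. Renault, "Continuous bounded cocycles," arXiv:1109.4322, 2011.

[11] L. Amerio and G. Prouse, *Almost-Periodic Functions and Functional Equations*, Van Nostrand Reinhold, 1971.

[12] V. V. Zhikov, "Monotonicity in the theory of almost periodic solutions of nonlinear operator equations," *Mathematics of the USSR-Sbornik*, vol. 19, 1973.

[13] H. Ishii, "On the existence of almost periodic complete trajectories for contractive almost periodic processes," *Journal of Differential Equations*, vol. 43, pp. 66–72, 1982.

[14] A. Haraux, "Some simple problems for the next generations," arXiv:1512.06540, 2015.

[15] K. Goebel, "On the structure of minimal invariant sets for nonexpansive mappings," *Annales Universitatis Mariae Curie-Skłodowska, Sectio A*, vol. 29, pp. 73–77, 1975.

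[16] L. A. Karlovitz, "Existence of fixed points of nonexpansive mappings in a space without normal structure," *Pacific Journal of Mathematics*, vol. 66, pp. 153–159, 1976.

[17] J. Diestel and J. J. Uhl, *Vector Measures*, American Mathematical Society, 1977.

[18] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[19] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Springer, 1977.

[20] H.-K. Xu, "Viscosity approximation methods for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 298, no. 1, pp. 279–291, 2004.

[21] D. E. Alspach, "A fixed point free nonexpansive map," *Proceedings of the American Mathematical Society*, vol. 82, pp. 423–424, 1981.

[22] V. Barbu, *Nonlinear Differential Equations of Monotone Types in Banach Spaces*, Springer, 2010.

[23] P.-L. Lions, "Approximation de points fixes de contractions," *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, vol. 284, pp. 1357–1359, 1977.
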